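# A Short Proof for Asympirical Smoothing Parameters Selection, with a Correction to Its Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhong and Ma select the smoothing parameter of a smoothing spline ANOVA model by cross-validating a subsample and rescaling the result by a power of the sample-size ratio. Their main theorem asserts that this choice is asymptotically equivalent to the risk minimiser whenever a smoothness bound holds with some index $p\in[1,2]$. We show that the assertion is false for $p<2$, so it cannot be proved as printed. We give a short proof of its conclusion when the bias and variance have their nominal orders exactly. The proof uses monotonicity and one second-moment bound, and invokes no optimality theorem for cross-validation. For regular random designs we settle the printed assertion for every $p$: it holds for $p=2$ under the original smoothness assumption, and for $p<2$ its conclusion fails for every function satisfying its hypotheses.

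## 1 Introduction

Suppose that the observations follow the regression model
$$y_i=\eta(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent and identically distributed, independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. The smoothing spline estimator $\eta_{n,\lambda}$ minimises
$$\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda P(g)\tag{1.1}$$
over $g$ in a reproducing kernel Hilbert space $\mathcal H$, where $P(g)=P(g,g)$ is a quadratic penalty.

Generalized cross-validation is the standard way to choose $\lambda$. Craven and Wahba (1979), Wahba (1985) and Lukas (1993) studied the minimiser of the expected score. Li (1985) interpreted the score through a smoother of trace zero, and Li (1986) proved that the minimiser of the observed score is asymptotically optimal in loss under normal errors. Kneip (1994) obtained uniform bounds for general ordered families of smoothers.

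A second line of work tunes on a smaller sample and rescales. For kernel bandwidths, see Marron (1987), Hall and Robinson (2009) and Barreiro-Ures et al. (2021). Sun et al. (2020) developed the idea for smoothing spline ANOVA models under the name asympirical selection. Their Theorem 2 derives the correctness of the rescaling from an assumption that bounds the bias only from above. However, it is known in regularization theory that such assumptions do not give the exact order of the bias below the saturation index, which here is $p=2$ (Neubauer, 1997; Andreev, 2015). We show that this gap invalidates the statement for $p<2$.

We then prove the corrected statement directly. The risk is the sum of an increasing and a decreasing function of $\lambda$, and the centred expected score is bounded below by such a sum. Pointwise limits at a single scale therefore locate both global minimisers. No stationarity equation is solved, and no expansion uniform in $\lambda$ is needed. The observed score is handled by integrating a second-moment bound over $\log\lambda$, without normality or chaining.

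The matrix $I-W$ below is the trace-zero smoother of Li (1985). The passage from pointwise to uniform convergence of monotone functions is Pólya's argument. The comparison of empirical and population norms follows Gu (2013, Chapter 9). Our references to Sun et al. (2020) are to the arXiv main text; its supplementary material was not available to us.

## 2 Smoothing Spline ANOVA Models

### 2.1 Estimation

We write $m$ for a generic sample size, either the full size $n$ or the subsample size $b$. The theorem of Sun et al. concerns $\lambda$ alone, so the weights $\theta$ of the ANOVA components are held fixed and absorbed into $P$.

Let $Y=H+\epsilon$ be the response vector, with $H=\{\eta(x_1),\dots,\eta(x_m)\}^\top$. The fitted values are $A(\lambda)Y$. We work, as they do, with the standard spectral form
$$I-A(\lambda)=Z\operatorname{diag}\Big(\frac{\lambda}{\lambda+t_\nu}\Big)Z^\top,\qquad Z^\top Z=I_{m-M}.\tag{2.1}$$
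Here $M$ is the dimension of the null space of $P$, and neither $Z$ nor the numbers $t_\nu>0$ depend on $\lambda$. In their notation, $t_\nu=\zeta_{\nu m}/m$. By (2.1), $\|(I-A)H\|$ is nondecreasing in $\lambda$, while $\operatorname{tr}A$ and $\operatorname{tr}A^2$ are nonincreasing.

### 2.2 Generalized cross-validation

Put
$$c=1-\frac{\operatorname{tr}A}{m},\qquad W=\frac{I-A}{c},$$
so that $\operatorname{tr}W=m$. The generalized cross-validation score is $G(\lambda)=m^{-1}\|WY\|^2$. Let $E_\epsilon$ denote expectation given the design, and $\|\cdot\|_F$ the Frobenius norm. Then
$$\Gamma(\lambda):=m\{E_\epsilon G(\lambda)-\sigma^2\}=\|WH\|^2+\sigma^2N,\tag{2.2}$$
where
$$N=\operatorname{tr}W^2-m=\|W-I\|_F^2=\frac{\operatorname{tr}A^2-(\operatorname{tr}A)^2/m}{c^2}.\tag{2.3}$$
The literature studies both the minimiser of the *expected score* $E_\epsilon G$ and that of the *observed score* $G$. We treat both meanings of $\lambda_{GCV}(m)$. Any measurable choice of minimiser is allowed, with $0$ and $\infty$ admitted as limiting values.

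## 3 Asympirical Smoothing Parameters Selection

### 3.1 The optimal smoothing parameter

The target $\lambda_{RISK}(m)$ minimises the risk
$$R_m(\lambda)=m^{-1}E_\epsilon\|AY-H\|^2=m^{-1}\{\|(I-A)H\|^2+\sigma^2\operatorname{tr}A^2\}.$$
For $p\in[1,2]$ and $r>1$, set
$$\alpha=\frac r{pr+1},\qquad \tau_m=m^{-\alpha},\qquad k_m=\tau_m^{-1/r}=m\tau_m^p.$$
A squared bias $J\lambda^p$ and a variance $\sigma^2\kappa\lambda^{-1/r}/m$ add up, at $\lambda=s\tau_m$, to $k_mF(s)/m$, where
$$F(s)=Js^p+\sigma^2\kappa s^{-1/r}.$$
For $J,\kappa>0$, the unique minimiser of $F$ is $C=\{\sigma^2\kappa/(prJ)\}^{\alpha}$. For periodic splines and $p=2$, this is the constant of Wahba (1975).

### 3.2 The asympirical algorithm

The algorithm draws $b$ of the $n$ observations uniformly at random, computes $\lambda_{GCV}(b)$, and returns
$$\lambda_{ASP}(n;b)=\lambda_{GCV}(b)(n/b)^{-\alpha}.$$

## 4 Theoretical Analysis

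We first recall the printed claim and then state the corrected results. The proofs follow in the supplementary material. Limits of random quantities are in probability, and $n\ge b\to\infty$.

**Assumption 1** (Sun et al., 2020). $P(\eta)>0$ and, with $h=Z^\top H$ and a finite constant $J_p$,
$$\sum_{\nu=1}^{m-M}\frac{h_\nu^2/m}{t_\nu^p}\le J_p\{1+o_p(1)\}.$$

Their Theorem 2 claims that Assumption 1 for some $p\in[1,2]$, together with
$$\lambda_{GCV}(b)\to0,\qquad b\lambda_{GCV}^{1/r}(b)\to\infty,\tag{4.1}$$
implies
$$\lambda_{ASP}(n;b)/\lambda_{RISK}(n)\to1.\tag{4.2}$$
These hypotheses do not tie $r$ to the model, and they do not determine $p$. The next assumption does both. It allows fixed or random designs.

**Assumption 2.** There are constants $J,\kappa,K>0$, common to the full samples and the subsamples, such that:

1. for each fixed $s>0$, at $\lambda=s\tau_m$,
$$k_m^{-1}\|(I-A)H\|^2\to Js^p,\qquad k_m^{-1}\operatorname{tr}A^2\to\kappa s^{-1/r};$$
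2. $E\operatorname{tr}A(\lambda)\le K\lambda^{-1/r}$ for $0<\lambda\le1$.

**Theorem 1.** *Let Assumption 2 hold with $p\in[1,2]$ and $r>1$. Suppose that either*

*(i) $\lambda_{GCV}(b)$ minimises the expected score; or*

*(ii) $\lambda_{GCV}(b)$ minimises the observed score, (4.1) holds, and $E\epsilon_1^4<\infty$.*

*Then $\lambda_{RISK}(n)/\tau_n\to C$ and $\lambda_{GCV}(b)/\tau_b\to C$, and (4.2) holds. The same is true if the score is minimised over an interval that contains $C\tau_b$ for large $b$.*

**Corollary 1.** *Under the conditions of Theorem 1, $R_n\{\lambda_{ASP}(n;b)\}/R_n\{\lambda_{RISK}(n)\}\to1$.*

We next relate Assumption 2 to Assumption 1. The design conditions are of the kind used in Gu (2013, Chapter 9), with an exact order for the eigenvalues.

**Assumption 3.** The $x_i$ are independent with a common density $f$. With $V(g,g')=\int gg'f$, the form $V+P$ gives an equivalent norm on $\mathcal H$. There is an orthogonal basis $\{\phi_\nu\}$ of $\mathcal H$ with
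$$V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu},\qquad P(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu},\qquad \sup_\nu E\phi_\nu^4(x_1)<\infty,$$
where $\rho_\nu$ is nondecreasing and $\rho_\nu\sim\beta\nu^r$ for some $\beta>0$ and $r>1$. Finally, $\eta=\sum_\nu\eta_\nu\phi_\nu\in\mathcal H$.

The population squared bias is
$$B(\lambda)=\sum_\nu\Big(\frac{\lambda\rho_\nu}{1+\lambda\rho_\nu}\Big)^2\eta_\nu^2.$$

**Theorem 2.** *Let Assumption 3 hold.*

*(a) If $B(\lambda)/\lambda^p\to J\in(0,\infty)$ as $\lambda\to0$, then Assumption 2 holds, with $\kappa=\int_0^\infty(1+\beta x^r)^{-2}dx$.*

*(b) If Assumption 1 holds with $p=2$, then so does Assumption 2. Hence (4.2) holds in both cases of Theorem 1.*

*(c) If Assumption 1 holds with $1\le p<2$, then $n^\alpha\lambda_{RISK}(n)\to\infty$. If (4.1) also holds, then $\lambda_{ASP}(n;b)/\lambda_{RISK}(n)\to0$ along some sequence $b=b(n)\to\infty$.*

Thus, for regular random designs, (b) proves the printed claim at the only index where it is true. Part (a) recovers the conclusion for $1<p<2$ for other functions, such as those with $\eta_\nu^2=\nu^{-pr-1}$. At $p=1$, every $\eta\in\mathcal H$ with $P(\eta)>0$ falls under (c); see Section S3.

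**Remark 1.** The fourth moment in case (ii) is additional to the printed model. Case (i) needs neither that moment nor (4.1). Assumption 3 excludes spectra with logarithmic factors, which arise for tensor product interactions, and we make no claim about them or about the estimation of $\theta$.

## 5 Counterexamples

The failure is not confined to slowly growing subsamples. Consider periodic cubic splines on $[0,1]$, with $P(g)=\int(g'')^2$, uniform random design and normal errors. Assumption 3 holds for the trigonometric basis with $r=4$ and $\beta=\pi^4$.

In both examples below, Assumption 1 holds with $p=1$, and the algorithm uses $p=1$. Condition (4.1) holds for the expected score. The conclusions also apply to the observed score whenever (4.1) holds, for instance when it is minimised over $[b^{-2},b^{-1/4}]$.

**Example 5.1.** For $\eta(x)=\cos2\pi x$,
$$\lambda_{ASP}(n;b)/\lambda_{RISK}(n)=(n/b)^{-16/45}\{1+o_p(1)\},$$
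which tends to zero whenever $b=o(n)$.

**Example 5.2.** Using the largest admissible $p$ does not repair the claim. Let $\eta_1=0$ and $\eta_\nu^2=(\rho_\nu\nu\log^2\nu)^{-1}$ for $\nu\ge2$. Assumption 1 then holds for $p=1$ only. For the recommended subsample size $b\sim50n^{1/4}$,
$$\lambda_{ASP}(n;b)/\lambda_{RISK}(n)\to4^{-8/5}\approx0.11.$$

## Supplementary Material

Below, $K$ is a constant that may change between occurrences, and a dot denotes differentiation with respect to $\log\lambda$.

### S1 Proof of Theorem 1

**Lemma S1.** *With $\omega=\operatorname{tr}W^2/m$,*
$$\dot W=(I-A)(\omega I-W),\qquad \dot N=-2\operatorname{tr}\{(I-A)(W-\omega I)^2\}\le0.$$

*Proof.* By (2.1), each eigenvalue $q$ of $I-A$ satisfies $\dot q=q-q^2$. Averaging gives $\dot c=c-c^2\omega$, so $w=q/c$ satisfies $\dot w=q(\omega-w)$. Since $\operatorname{tr}W$ is constant, $\dot N=2\operatorname{tr}(W\dot W)=2\operatorname{tr}\{(W-\omega I)\dot W\}$. ∎

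**Lemma S2.** *Let $u_m$ and $v_m$ be nonnegative random functions, respectively nondecreasing and nonincreasing, with $u_m(s)\to Js^p$ and $v_m(s)\to\sigma^2\kappa s^{-1/r}$ for each $s>0$. Then $\inf(u_m+v_m)\to F(C)$. Moreover, $(u_m+v_m)(s_m)\le F(C)+o_p(1)$ implies $s_m\to C$.*

*Proof.* Choose $a<C<a'$ so that $\sigma^2\kappa a^{-1/r}$ and $J(a')^p$ both exceed $F(C)+1$. Outside $[a,a']$,
$$u_m+v_m\ge\min\{v_m(a),u_m(a')\}>F(C)+1$$
with probability tending to one. On $[a,a']$, monotonicity and convergence on finite grids give $u_m+v_m\to F$ uniformly. Both assertions follow because $F$ is continuous with unique minimiser $C$. ∎

*Step 1: the risk and the expected score.* At $\lambda=s\tau_m$, put $u_m(s)=\|(I-A)H\|^2/k_m$. With $v_m(s)=\sigma^2\operatorname{tr}A^2/k_m$, we have $mR_m/k_m=u_m+v_m$. Lemma S2 gives $\lambda_{RISK}(m)/\tau_m\to C$.

Now take instead $v_m(s)=\sigma^2N/k_m$, which is nonincreasing by Lemma S1. For fixed $s$ we have $\operatorname{tr}A=O_p(k_m)$ and $k_m=o(m)$. Hence $c\to1$, and (2.3) gives $v_m(s)\to\sigma^2\kappa s^{-1/r}$. By (2.2),
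$$\Gamma(s\tau_m)/k_m=c^{-2}u_m(s)+v_m(s)\ge u_m(s)+v_m(s)$$
for all $s$, and $\Gamma(C\tau_m)/k_m\to F(C)$. Lemma S2 therefore shows that $\inf\Gamma/k_m\to F(C)>0$ and that, for any random $\hat\lambda$,
$$\Gamma(\hat\lambda)\le\{1+o_p(1)\}\Gamma(C\tau_m)\quad\Longrightarrow\quad\hat\lambda/\tau_m\to C.\tag{S.1}$$
In case (i), this applies at once to $\lambda_{GCV}(m)$.

*Step 2: the observed score.* The set
$$\Lambda=\{\lambda\in[m^{-r},1]:\operatorname{tr}A(\lambda)\le m/2\}$$
is an interval determined by the design. With probability tending to one it contains $C\tau_m$. The same holds for $\lambda_{GCV}(m)$. Indeed, for each fixed $L\ge1$, (4.1) places $\lambda_{GCV}(m)$ in $[(L/m)^r,1]$ with probability tending to one. By Markov's inequality, that interval lies in $\Lambda$ with probability at least $1-2K/L$.

Define
$$X=mG-\|\epsilon\|^2-\Gamma=2H^\top W^2\epsilon+\epsilon^\top(W^2-I)\epsilon-\sigma^2\operatorname{tr}(W^2-I).$$
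On $\Lambda$ we have $0\le W\le2I$, $1\le\omega\le2$ and $\|W-\omega I\|_F^2=\omega N\le2N$. The derivative of $W^2$ is $2W\dot W$, and Lemma S1 gives
$$\|W^2H\|+\|W\dot WH\|\le4\|WH\|,\qquad \|W^2-I\|_F+\|W\dot W\|_F\le6N^{1/2},\qquad|\dot\Gamma|\le4\Gamma.$$
For a vector $a$ and a symmetric matrix $Q$, independence gives $\operatorname{var}(a^\top\epsilon)=\sigma^2\|a\|^2$ and $\operatorname{var}(\epsilon^\top Q\epsilon)\le2E\epsilon_1^4\,\|Q\|_F^2$. Since $X$ and $\dot X$ are centred, $E_\epsilon|X|+E_\epsilon|\dot X|\le K\Gamma^{1/2}$ on $\Lambda$. When $\Lambda$ is nonempty, the fundamental theorem of calculus yields
$$E_\epsilon\sup_\Lambda\frac{|X|}{\Gamma}\le\frac{E_\epsilon|X(1)|}{\Gamma(1)}+\int_\Lambda\frac{E_\epsilon|\dot X|+4E_\epsilon|X|}{\Gamma}\,\frac{d\lambda}{\lambda}\le\frac{K(1+r\log m)}{(\inf\Gamma)^{1/2}}.$$
By Step 1, the last expression is $O_p(k_m^{-1/2}\log m)=o_p(1)$. Markov's inequality, applied given the design, now gives
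$$mG-\|\epsilon\|^2=\Gamma\{1+o_p(1)\}\quad\text{uniformly on }\Lambda.$$
As $G\{\lambda_{GCV}(m)\}\le G(C\tau_m)$, (S.1) applies in case (ii) as well.

*Step 3: extrapolation.* In both cases,
$$\frac{\lambda_{ASP}(n;b)}{\lambda_{RISK}(n)}=\frac{\lambda_{GCV}(b)/\tau_b}{\lambda_{RISK}(n)/\tau_n}\to\frac CC=1.\qquad∎$$

*Proof of Corollary 1.* Replacing $\lambda$ by $a\lambda$ multiplies each eigenvalue of $A$ and of $I-A$ by at most $\max(a,a^{-1})$. The risk ratio therefore lies between $1$ and $\max(a^2,a^{-2})$, where $a=\lambda_{ASP}/\lambda_{RISK}\to1$. ∎

### S2 Proof of Theorem 2

A uniformly drawn subsample is again an independent sample from $f$, so one argument covers both sample sizes. For $j=1,2$, dominated convergence for Riemann sums in $x=\lambda^{1/r}\nu$ gives
$$\lambda^{1/r}\sum_\nu(1+\lambda\rho_\nu)^{-j}\to\int_0^\infty(1+\beta x^r)^{-j}dx\qquad(\lambda\to0).\tag{S.2}$$

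*Part (a).* Let $V_m(g,g')=m^{-1}\sum_ig(x_i)g'(x_i)$ and $0<\lambda\le1$. The nonzero eigenvalues of $A$ are those of $V_m$ relative to $V_m+\lambda P$. For $j\ge M$, bound the largest $j$ of them by one. By the min–max principle, the others are bounded by the eigenvalues of $V_m$ relative to $\lambda P$ on the closed span of $\{\phi_\nu:\nu>j\}$. Hence
$$\operatorname{tr}A\le j+\sum_{\nu>j}\frac{V_m(\phi_\nu,\phi_\nu)}{\lambda\rho_\nu}.$$
Taking expectations with $j=M+\lceil\lambda^{-1/r}\rceil$ gives $E\operatorname{tr}A\le K\lambda^{-1/r}$.

Give $\mathcal H$ the inner product $\langle\cdot,\cdot\rangle=V+\lambda P$, and let the operators $S$ and $\Delta$ represent $V$ and $V_m-V$. In the orthonormal basis $(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$, the operator $S$ is diagonal with entries $(1+\lambda\rho_\nu)^{-1}$. The norm $\delta=\|\Delta\|_F$ satisfies
$$E\delta^2=\frac1m\sum_{\nu,\mu}\frac{\operatorname{var}\{\phi_\nu(x_1)\phi_\mu(x_1)\}}{(1+\lambda\rho_\nu)(1+\lambda\rho_\mu)}\le\frac{K\lambda^{-2/r}}m.\tag{S.3}$$
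Let $Ug=m^{-1/2}\{g(x_1),\dots,g(x_m)\}^\top$, so that $U^*U=S+\Delta$. The normal equations of (1.1) give
$$A=U(I+\Delta)^{-1}U^*,\qquad m^{-1/2}(I-A)H=U(I+\Delta)^{-1}e,\qquad e=(I-S)\eta.$$
Moreover, $(I+\Delta)^{-1}U^*U=S+(I+\Delta)^{-1}\Delta(I-S)$ and $\langle Se,e\rangle=B(\lambda)$. Write $B_m(\lambda)=m^{-1}\|(I-A)H\|^2$. When $\delta\le1/2$, these identities give
$$|\operatorname{tr}A^2-\operatorname{tr}S^2|\le4\delta\|S\|_F+4\delta^2,\qquad|B_m(\lambda)-B(\lambda)|\le K\delta\langle e,e\rangle.\tag{S.4}$$
Termwise integration shows that
$$\langle e,e\rangle=\sum_\nu\frac{\lambda^2\rho_\nu^2\eta_\nu^2}{1+\lambda\rho_\nu}=\lambda\int_0^\lambda\frac{B(t)}{t^2}\,dt,\qquad\text{and also}\quad\langle e,e\rangle\le\lambda P(\eta).\tag{S.5}$$
Thus $B(\lambda)=O(\lambda^p)$ implies $\langle e,e\rangle=O(\lambda^p)$, by the integral if $p>1$ and by the inequality if $p=1$.

At $\lambda=s\tau_m$, (S.3) gives $\delta=O_p(k_mm^{-1/2})=o_p(1)$, since $pr>1$. Both limits in Assumption 2 now follow from (S.2) and (S.4). The argument also gives these limits when $J=0$.

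*Part (b).* For fixed $\lambda\le1$, (S.3) and (S.4) give
$$B_m(\lambda)=\sum_\nu\frac{h_\nu^2}m\Big(\frac\lambda{\lambda+t_\nu}\Big)^2\to B(\lambda).\tag{S.6}$$
Assumption 1 with $p=2$ therefore implies $B(\lambda)\le J_2\lambda^2$. The ratio $B(\lambda)/\lambda^2$ increases as $\lambda$ decreases, and it is positive because $P(\eta)>0$. It has a limit in $(0,J_2]$, so (a) applies.

*Part (c).* For $0<p<2$, the sum $\sum_{j\in\mathbb Z}(2^jt)^p/(1+2^jt)^2$ is bounded uniformly in $t>0$, by comparison with two geometric series. For every $L$, it follows that
$$\sum_{j=0}^L2^{jp}B_m(2^{-j})\le K\sum_\nu\frac{h_\nu^2/m}{t_\nu^p}.$$
Let $m\to\infty$, using (S.6) and Assumption 1, and then let $L\to\infty$. We obtain $\sum_{j\ge0}2^{jp}B(2^{-j})<\infty$. Since $B$ is monotone, $B(\lambda)=o(\lambda^p)$. The limits in Assumption 2 therefore hold with $J=0$.

Fix $s>0$. For all $\lambda\le s\tau_n$,
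$$nR_n(\lambda)/k_n\ge\sigma^2\operatorname{tr}A^2(s\tau_n)/k_n\to\sigma^2\kappa s^{-1/r},$$
whereas $nR_n(2s\tau_n)/k_n$ tends to the smaller value $\sigma^2\kappa(2s)^{-1/r}$. As $s$ is arbitrary, $n^\alpha\lambda_{RISK}(n)\to\infty$.

Choose a deterministic $b(n)\to\infty$ so slowly that $b^\alpha/\{n^\alpha\lambda_{RISK}(n)\}\to0$. Multiplying by $\lambda_{GCV}(b)=o_p(1)$ gives $\lambda_{ASP}(n;b)/\lambda_{RISK}(n)\to0$. ∎

### S3 Verification of the examples

With noiseless data, the minimum of (1.1) is $m^{-1}H^\top(I-A)H$. It is at most the value at $g=\eta$, so
$$\sum_\nu\frac{h_\nu^2}{m}\frac{\lambda}{\lambda+t_\nu}\le\lambda P(\eta).$$
Divide by $\lambda$ and let $\lambda\to0$. This shows that every $\eta\in\mathcal H$ with $P(\eta)>0$ satisfies Assumption 1 with $p=1$ and $J_1=P(\eta)$. Both examples are of this kind.

*Example 5.1.* Here $B(\lambda)\sim(2\pi)^8\lambda^2/2$. Theorems 2(a) and 1, applied with $p=2$, show that $b^{4/9}\lambda_{GCV}(b)$ and $n^{4/9}\lambda_{RISK}(n)$ have the same positive limit. In particular, (4.1) holds for the expected score. The algorithm with $p=1$ uses the exponent $4/5$, and $4/9-4/5=-16/45$.

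*Example 5.2.* With $\psi(x)=x/(1+x)^2$,
$$\frac{B(\lambda)}\lambda=\sum_{\nu\ge2}\frac{\psi(\lambda\rho_\nu)}{\nu\log^2\nu}.$$
The terms with $\nu\le\lambda^{-1/8}$ contribute $O(\lambda^{1/2})$. For the others, $\log^2(1/\lambda)/\log^2\nu$ is at most $64$, and it tends to $16$ when $x=\lambda^{1/4}\nu$ is fixed. Dominated convergence gives
$$\frac{B(\lambda)\log^2(1/\lambda)}\lambda\to16\int_0^\infty\psi(\pi^4x^4)\frac{dx}x=4.$$
By (S.6), Assumption 1 implies $B(\lambda)=O(\lambda^p)$, so it fails for every $p>1$.

Now take $\tau_m=(m^{-1}\log^2m)^{4/5}$ and $k_m=\tau_m^{-1/4}$. Then $mB(s\tau_m)/k_m\to25s/4$. By (S.3)–(S.5), replacing $B$ by $B_m$ changes this quantity by $O_p(m^{1/2}\tau_m)=o_p(1)$. The trace limit follows from (S.2) and (S.4) as before. Thus Assumption 2 holds at this new scale, with $p=1$ and $J=25/4$.

Steps 1 and 2 of Section S1 use the form of $\tau_m$ only through $k_m=\tau_m^{-1/r}$, $k_m=o(m)$ and $\log^2m=o(k_m)$. They therefore give $\lambda_{GCV}(b)/\tau_b\to C$ and $\lambda_{RISK}(n)/\tau_n\to C$. Hence (4.1) holds for the expected score, and
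$$\frac{\lambda_{ASP}(n;b)}{\lambda_{RISK}(n)}=\Big(\frac{\log b}{\log n}\Big)^{8/5}\{1+o_p(1)\}\to4^{-8/5}.\qquad∎$$
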